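# The Worst-Case Rate-Distortion-Perception Function of Graph Sources under Motif Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lossy compression of an $n$-vertex random graph under Hamming distortion when the reconstruction must preserve the motif distribution of the realized graph, that is, the law of the subgraph induced by $k$ random vertices. The edges may be arbitrarily dependent. We determine the largest rate-distortion-perception (RDP) function over all sources, to first order in $n^2$, when $k/\log_2 n\to\kappa$ and the permitted total variation error vanishes no faster than a power of $1/\log n$. At distortion $D$ per vertex pair, the rate per pair is
$$\max\Big\{r(D),\ s,\ 4s^2+(1-2s)^2\,r\Big(\tfrac{D}{(1-2s)^2}\Big)\Big\},$$
where $r$ is the rate-distortion function of a fair bit and $s$ is $1-1/\kappa$ truncated to $[0,1/2]$. In the worst case, therefore, motifs of up to $\log_2 n$ vertices are preserved at no first-order cost, while motifs of $2\log_2 n$ vertices rule out compression. In between, three different sources take turns at being the hardest. The same rate suffices if the reconstruction must also have exactly the law of the source. We also bound the rate of every source, at finite $n$, using the Bernoulli vector source with the same edge probabilities.

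## I. Introduction

The rate-distortion-perception (RDP) function of Blau and Michaeli [1] measures the cost of lossy compression when the output must resemble the source statistically as well as lie close to it. Vippathalla, Badiu and Coon [2] computed this function for independent bits and proposed it as a framework for graph compression. Their motivation was that a reconstructed network should retain statistics such as its degree and motif distributions. Their solution assumes independent edges, and its perception measure compares only the probabilities of individual edges. It leaves open how many bits are needed to preserve the motifs of a graph, and how large those motifs can be.

Let $G$ be a graph on $[n]$ with adjacency matrix $G(u,v)$ and $G(v,v)=0$, and let $N=\binom n2$. For $x\in[n]^k$, let $G[x]$ be the graph on $[k]$ with adjacency matrix $G(x_i,x_j)$. The *motif distribution* $\mu_k(G)$ is the law of $G[x]$ for uniformly random $x$. We write $d_k(G,\hat G)$ for the total variation distance between $\mu_k(G)$ and $\mu_k(\hat G)$, which is nondecreasing in $k$, and $\Delta$ for Hamming distance. The RDP function of a random graph $G\sim P_G$ is
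$$R_k(D,P)=\min_{P_{\hat G|G}} I(G;\hat G)\quad\text{s.t.}\quad \mathbb E\,\Delta(G,\hat G)\le DN,\ \ \mathbb E\,d_k(G,\hat G)\le P.\tag{1}$$
This constraint concerns the realized graphs, like the empirical perception constraint for sequences in [3]. We also use a stricter function $R_k^+(D,P)\ge R_k(D,P)$, in which $d_k(G,\hat G)\le P$ must hold surely and $P_{\hat G}=P_G$. The last condition satisfies every perception constraint that compares the two laws, including that of [2].

Both functions have an operational meaning. By the strong functional representation lemma [4], as applied by Theis and Wagner [5], a joint law of $(G,\hat G)$ with mutual information $R$ is produced by a prefix code with shared randomness of expected length at most $R+\log(R+1)+5$. No such code has expected length below $R$.

RDP theory is surveyed in [6]. Rate-distortion results for graphs include [7] for block models and [8] for a local distortion measure. The graphs with a prescribed histogram of a fixed subgraph are counted in [9]. For fixed $k$, the regularity lemma summarizes $\mu_k(G)$ in $o(n^2)$ bits [10]. We know of no earlier determination of the rate for logarithmic $k$, which is where the first-order cost appears. In this work, we find the worst case of (1) for every distortion level and every limit of $k/\log n$, as $P$ tends slowly to zero. We then apply the results to block models and to counting motif distributions.

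## II. RDP Function of a Graph Source

Logarithms are binary, $h$ is the binary entropy function, and $r(D)=1-h(\min\{D,1/2\})$. Throughout, $D>0$. For a law $p$ on $\{0,1\}^N$ and $t\ge0$, put
$$\Phi_t(p)=\min\{I(X;Y)+t\,\mathbb E\Delta(X,Y):\ X\sim p,\ Y\sim p\}.$$
Let $\varphi_t(q)$ be this quantity for one Bernoulli($q$) bit, and let $\varphi_t=\varphi_t(1/2)=1-\log(1+2^{-t})$. Then $r(D)=\sup_t(\varphi_t-tD)$.

Part (a) of the next lemma is due to Feydy et al. [11]. Part (b) is a binary counterpart of the Gaussian extremal inequality of Zou et al. [12].

**Lemma 1.** *(a) $\Phi_t$ is concave. (b) If $p$ has marginals $q_e$, then $\Phi_t(p)\le\sum_e\varphi_t(q_e)$, with equality for independent bits. (c) $\varphi_t(q)\le\varphi_t\,h(q)$.*

*Proof.* The matrix $K(x,y)=2^{-t\Delta(x,y)}$ is positive semidefinite and has positive entries. By Sinkhorn's theorem [13], there is $a\ge0$ such that $\pi(x,y)=a(x)K(x,y)a(y)$ has both marginals $p$. Any such coupling $\pi'$ has cost $\mathrm{KL}(\pi'\|\pi)-2\sum p\log Ka$. If $b\ge 0$ and $\langle b,Kb\rangle=1$, the Jensen and Cauchy–Schwarz inequalities give $\sum p\log(Kb/Ka)\le\log\langle a,Kb\rangle\le0$. Hence
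$$\Phi_t(p)=\min_{b\ge0,\ \langle b,Kb\rangle=1}\ -2\sum_x p(x)\log (Kb)(x).\tag{2}$$
This proves (a). A product vector $b$ gives the bound in (b). For independent bits, equality follows from $I(X;Y)\ge\sum_eI(X_e;Y_e)$.

For (c), let $t>0$ and write $2^{-t}=\cos\theta$. For one bit, (2) is the minimum of $-2(1-q)\log\cos\theta_0-2q\log\cos\theta_1$ over nonnegative angles with sum $\theta$. Let $f(\psi)=\arccos\big((\cos\psi)^{\varphi_t}\big)$, so that $f(\pi/4)=\theta/2$. With $v=1/\cos^2\psi$, we have $f'(\psi)^2=\varphi_t^2(v-1)/(v^{\varphi_t}-1)$, which increases with $v$. Thus $f$ is convex, and $f(\psi)+f(\pi/2-\psi)\ge\theta$. Take $\cos^2\psi=q$ and choose $\theta_1\le f(\psi)$, $\theta_0\le f(\pi/2-\psi)$. ∎

Call a discrete random variable $\Omega$ a *summary* if any two graphs compatible with the same value of $\Omega$ satisfy $d_k\le P$. Drawing $\hat G$ from an optimal self-coupling of $P_{G|\Omega}$ meets both perception requirements of $R_k^+$. Since $I(G;\hat G)\le H(\Omega)+I(G;\hat G|\Omega)$, Lagrange duality gives
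$$R_k^+(D,P)\le H(\Omega)+\sup_{t\ge0}\big\{\mathbb E\,\Phi_t(P_{G|\Omega})-tDN\big\}.\tag{3}$$

### A. Main Results

Let $R^+(D)=\sup_t\{\Phi_t(P_G)-tDN\}$ be the rate when the only perception constraint is $P_{\hat G}=P_G$. Let $R_{\rm B}(D)$ be this rate for independent edges with the same edge probabilities. It is the function computed in [2] at perception level zero.

**Theorem 1.** *For every graph source, every $k\ge2$ and $0<P\le1$,*
$$R^+(D)\le R_k^+(D,P)\le R^+(D)+5k^44^k/P^4,\qquad R^+(D)\le R_{\rm B}(D).$$

*Proof.* The first inequality is immediate, and the last follows from Lemma 1(b). For the second, fix a graph $G$ and draw $k$ independent lists of $m=\lceil 2k2^k/P^2\rceil$ random vertices. Let $\nu$ be the law of $G[y]$ when $y_j$ is chosen uniformly from list $j$, and write $\mu=\mu_k(G)$. Then
$$\operatorname{Var}\nu(F)\le\sum_{\emptyset\ne T\subseteq[k]}m^{-|T|}\,\mathbb E\big[\mathbb P(G[x]=F\mid x_T)^2\big].$$
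The last expectation is at most $\mu(F)$ times the probability that $G[x]$ and $F$ agree on the pairs outside $T$. These probabilities sum over $F$ to at most $2^{k|T|}$. Therefore $\mathbb E\chi^2(\nu\|\mu)\le(1+2^k/m)^k-1\le P^2$, and some choice of lists has $\|\nu-\mu\|_1\le P$. The $\binom k2m^2\le5k^44^k/P^4$ adjacency bits between the lists determine $\nu$, so they form a summary. Apply (3) and Lemma 1(a). ∎

This bound is useful only for $k<\log n$. To describe all motif sizes, define
$$s=\begin{cases}0,&\kappa\le1,\\ 1-1/\kappa,&1<\kappa<2,\\ 1/2,&\kappa\ge2,\end{cases}$$
$$R^*(D,\kappa)=\max\Big\{r(D),\ s,\ 4s^2+(1-2s)^2r\Big(\frac{D}{(1-2s)^2}\Big)\Big\},\tag{4}$$
where the third term is $1$ if $s=1/2$. Partition the $(D,\kappa)$ plane into regions $\mathcal A$, $\mathcal B$ and $\mathcal C$ according to which of the three terms is largest, giving ties to the earlier term.

**Theorem 2.** *Fix $D>0$ and $C>0$. Let $k=k_n\ge2$ satisfy $k/\log n\to\kappa\in[0,\infty]$, and let $P_n\to0$ with $P_n\ge(\log n)^{-C}$. Then*
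$$\lim_{n\to\infty}\frac1N\sup_{P_G}R_k(D,P_n)=\lim_{n\to\infty}\frac1N\sup_{P_G}R_k^+(D,P_n)=R^*(D,\kappa).$$

*Proof.* See Section III. ∎

A large motif can reveal which vertices were sampled, and the edges among such vertices must then be stored. The three regions reflect this as follows.

- In $\mathcal A$, the uniformly random graph is hardest, and the motif constraint adds nothing to the worst-case rate.
- In $\mathcal B$, nearly every vertex of the hardest source can be identified, but only in a small proportion of the samples containing it.
- In $\mathcal C$, a fraction $2s$ of the vertices is identified in nearly every sample. The edges among them are coded losslessly, and those among the other vertices are coded with loss.

For $D\ge1/2$ the rate is $\max\{s,4s^2\}$, so the hardest source changes at $\kappa=4/3$.

## III. Proof of Theorem 2

Write $\ell=\log n$. We prove the upper bound for $R_k^+$ in Subsections A–F and the lower bound for $R_k$ in Subsection G.

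### A. Reduction to a single graph

The upper bound is trivial for $\kappa\ge2$. By monotonicity in $k$ and continuity of (4), it suffices to treat $1<\kappa<2$. Fix $\varepsilon>0$, small in terms of $\kappa$. Constants in $O(\cdot)$ depend only on $\kappa$ unless marked with $\varepsilon$, and all estimates are uniform in the graph.

A *predictor* is a symmetric $n\times n$ matrix $L$ with rational entries in $[1/n,1-1/n]$. Its *loss* $\Lambda(u,v)\le\ell$ is minus the logarithm of the probability that a Bernoulli($L(u,v)$) bit equals $G(u,v)$. Put
$$\Psi(\varphi)=\max\{\varphi,\ s,\ 4s^2+(1-2s)^2\varphi\}.$$

**Proposition 1.** *For large $n$, every graph $G$ has a set $U\subseteq[n]$, a predictor $L$, and a string of $o(n^2)$ bits encoding both, with the following properties.*

1. *The string and the edges inside $U$ determine a vector $\nu$ with $\|\nu-\mu_k(G)\|_1\le k^{-C-1}$.*
2. *For all $\varphi\in[0,1]$,*
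$$\sum_{(u,v)\in U^2}\Lambda(u,v)+\varphi\sum_{(u,v)\notin U^2}\Lambda(u,v)\le n^2\big(\Psi(\varphi)+O(\varepsilon)\big).$$

Assume this for now. Let $\Omega$ consist of the string and the edges inside $U$. By 1), it is a summary at level $P_n$. Coding these edges with $L$ shows that $H(\Omega)$ is at most $o(n^2)$ plus the expected loss on the unordered pairs inside $U$.

Given $\Omega$, those edges are deterministic. The entropy of any other edge is at most its conditional expected loss. Lemma 1(b),(c) and 2) now give
$$H(\Omega)+\mathbb E\,\Phi_t(P_{G|\Omega})\le N\big(\Psi(\varphi_t)+O(\varepsilon)\big)$$
for all $t$. As $\sup_t\{\Psi(\varphi_t)-tD\}=R^*(D,\kappa)$, the upper bound follows from (3) on letting $\varepsilon\to0$.

To prove the proposition, fix $G$ and let $x$ be uniform in $[n]^k$. We call an event *negligible* if its probability is $O_\varepsilon(n^{-\varepsilon/7})$. For sets of positions, write $\Lambda(I,J)=\sum_{i\in I,\,j\in J,\,j\ne i}\Lambda(x_i,x_j)$. We use the following counting fact several times.

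**(P)** If a set is split into at most $2^b$ parts, a uniformly random element lies in a part of relative size below $2^{-b-j}$ with probability at most $2^{-j}$.

### B. Choice of the predictor

We choose a predictor that no short program can improve, in the spirit of complexity-theoretic regularity [14]. Let $m(b)$ be the least total loss of a predictor with Kolmogorov complexity at most $b$, and let $b_0=2n^{2-\varepsilon/3}$. Since $0\le m(b_0)\le n^2$, some $1\le j\le\lceil n^{\varepsilon/6}\rceil$ satisfies
$$m(jb_0)-m((j+1)b_0)\le n^{2-\varepsilon/6}.$$
Let $L$ attain $m(jb_0)$. It has a description of $o(n^2)$ bits.

Symmetrizing a matrix of probabilities does not increase its total loss, and clipping it to $[1/n,1-1/n]$ costs $O(1/n)$ per entry. So no matrix computable from $L$ and $\frac34b_0$ further bits improves the average loss by more than $2n^{-\varepsilon/6}$.

**Lemma 2.** *Let $\mathcal E$ be a set of pairs from $[k]$, and for each $x$ let $Q_x$ be a rational distribution on $\{0,1\}^{\mathcal E}$. Suppose that, for each $e\in\mathcal E$ and each choice of the coordinates outside $e$, the $n^2$ resulting distributions are computable from $L$ and $n^{2-\varepsilon/3}$ further bits. Then, outside a negligible event,*
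$$\sum_{ij\in\mathcal E}\Lambda(x_i,x_j)\le-\log Q_x\big(G[x]_{\mathcal E}\big)+2\varepsilon k.$$

*Proof.* Let $L_x$ be the product law with marginals $L(x_i,x_j)$. Put $\theta=2^{-\lceil\varepsilon k\rceil}$ and $\bar Q_x=(1-\theta)L_x+\theta Q_x$. Order $\mathcal E$, and predict each bit by its conditional law under $\bar Q_x$ given the true earlier bits.

Fix $e=ij$ and the other coordinates. Every earlier pair contains a fixed vertex, so the earlier bits can be read from $k$ rows of $G$. The prediction, as a matrix indexed by $(x_i,x_j)$, is thus computable from $L$ and $\frac34b_0$ bits.

Summing over $e$ gives $\mathbb E\log(\bar Q_x/L_x)\le k^2n^{-\varepsilon/6}$, with both laws evaluated at $G[x]_{\mathcal E}$. The ratio is always at least $1-\theta$, and it is at least $2$ when $\theta Q_x\ge2L_x$. The latter event therefore has probability at most $2\theta+k^2n^{-\varepsilon/6}$. ∎

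Apply the lemma first to fair coins on the pairs containing $i$. Then apply it to the law that picks $I\subseteq[k]$ uniformly and uses fair coins inside $I$ and $L$ elsewhere. Outside a negligible event,
$$\Lambda(\{i\},[k])\le2k\ \text{ for all }i,\qquad \Lambda(I,I)\le|I|^2+3k\ \text{ for all }I.\tag{5}$$

### C. The identified positions of a sample

For a tuple $z$ indexed by $I\subseteq[k]$ and a set $T\subseteq[k]$, let $Z_z(T)$ count the tuples $y\in[n]^I$ with $G[y]=G[z]$ and $y=z$ on $T\cap I$. Given $\delta\in[\varepsilon,2\varepsilon]$, set $\lambda=n^\delta$ and
$$\sigma_z(T)=\log Z_z(T)+\delta\ell\,|T\cap I|.$$
We say that $T$ is *$E$-optimal for $z$* if $\sigma_z(T)\ge\max\sigma_z-E$.

**Lemma 3.** *(a) For fixed $I$, with probability at least $1-2^{-k}$, all $T$ satisfy $|\sigma_x(T)-\sigma_{x_I}(T)|\le2k(k-|I|+1)$.*

*(b) One can choose $\delta$, and a set $S_0(z)$ of positions for each $(k-1)$-tuple $z$, such that a uniform $z$ is stable with probability at least $1-4\varepsilon$. Here "stable" means that:*

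- *the union of two $E$-optimal sets is $(2E+3k)$-optimal, for every $E$;*
- *every $\varepsilon^6k^2$-optimal set $T$ satisfies $|T\triangle S_0(z)|\le6\varepsilon^2k$.*

*Proof.* (a) Let $d=k-|I|$. Clearly $Z_x(T)\le n^dZ_{x_I}(T)$. The tuples that agree with $x$ on $T\cup I^c$ and induce $G[x_I]$ on $I$ number $Z_{x_I}(T)$. They induce at most $2^{dk}$ graphs on $[k]$. By (P) and a union bound over $T$, we have $Z_x(T)\ge2^{-dk-2k}Z_{x_I}(T)$ for all $T$ with the stated probability.

(b) The ratio $Z_z(T\cup T')/Z_z(T)$ is the conditional probability of the true values $z_{T'\setminus T}$ given $(G[z],z_T)$. The ratio $Z_z(T')/Z_z(T\cap T')$ is their probability under another law determined by the same data. The second ratio divided by the first has mean at most one. So, with probability at least $1-2^{-k}$,
$$\sigma_z(T\cup T')+\sigma_z(T\cap T')\ge\sigma_z(T)+\sigma_z(T')-3k\quad\text{for all }T,T'.\tag{6}$$
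This gives the first property.

Let $\delta_j=\varepsilon+j\varepsilon^4$ for $0\le j\le\varepsilon^{-3}$, and let $M_j(z)$ be a maximizing set of positions of $z$ at $\delta_j$. Comparing scores at neighboring grid points shows that any $E$-optimal set of positions at $\delta_j$ satisfies
$$|M_{j-1}|-\frac E{\varepsilon^4\ell}\le|T|\le|M_{j+1}|+\frac E{\varepsilon^4\ell}.\tag{7}$$
In particular, $|M_j|$ is nondecreasing. Some interior $j$ therefore has $\mathbb E(|M_{j+1}|-|M_{j-1}|)\le3\varepsilon^3k$, and this gap is at most $\varepsilon^2k$ with probability at least $1-3\varepsilon$.

Take $\delta=\delta_j$ and $S_0=M_j$. If $T$ is $E$-optimal, then (6) makes $T\cup S_0$ and $T\cap S_0$ both $(E+3k)$-optimal. Apply (7) to them, with $E=\varepsilon^6k^2$ and $k\le 2\ell$. ∎

We next use a greedy decomposition that appears in [15] and, in a related form, in [16]. Given a family of $k$-tuples, choose a set $S$ and values $a\in[n]^S$ maximizing
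$$\lambda^{|S|}\cdot\#\{\text{remaining }y:\ y_S=a\}.$$
Remove these tuples as one *piece*, call $S$ their *core*, and repeat until the family is empty.

**Lemma 4.** *(a) If a piece $\Pi$ has core $S$ and $T\cap S=\emptyset$, then at most $\lambda^{-|T|}|\Pi|$ of its members take any prescribed values on $T$.*

*(b) Given $S$, $i\in S$ and the values on $S\setminus\{i\}$, at most $\lambda k^2$ values of coordinate $i$ occur among the pieces with core $S$.*

*(c) Let $\omega$ be a map on $[n]^k$ with at most $2^b$ values, and let $T=T(\omega(x))\subseteq[k]$. Decompose every level set of $x\mapsto(G[x],\omega(x),x_T)$. The core $S$ of $x$ contains $T$. With probability at least $1-2^{-k}$, the piece $\Pi$ of $x$ satisfies*
$$\sigma_x(S)\ge\log|\Pi|+\delta\ell|S|\ge\max_{T'\supseteq T}\sigma_x(T')-b-2k.$$

*Proof.* Part (a) follows from maximality. In (b), maximality shows that each such piece removes at least a fraction $1/\lambda$ of the remaining tuples having the given values on $S\setminus\{i\}$. This can happen at most $1+\lambda\ln n^k\le\lambda k^2$ times.

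In (c), adding a constant coordinate to $S$ raises the objective, so $T\subseteq S$. The first inequality holds because $|\Pi|\le Z_x(S)$. For the second, let $\theta=2^{-b-2k}$. Fix $T'$, a value of $\omega$ with $T(\omega)\subseteq T'$, and a level set $\mathcal K$ of $(G[x],x_{T'})$, so that $|\mathcal K|=Z_x(T')$ for its members.

The members of $\mathcal K$ with this value of $\omega$ lie in one of the decomposed families. Fewer than $\theta|\mathcal K|$ of them are removed at a time when fewer than $\theta|\mathcal K|$ of them remain. For all the others, the greedy rule gives $\lambda^{|S|}|\Pi|\ge\lambda^{|T'|}\theta|\mathcal K|$. Take a union bound over $T'$ and $\omega$. ∎

The *main decomposition* is that of the level sets of $G[x]$. Write $\Pi$ and $S$ for the piece and core of $x$ in it, and let $J=[k]\setminus S$. Define
$$U=\{u:\ \mathbb P(i\in S\mid x_i=u)\ge k^{-C-3}\text{ for some }i\}.$$

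### D. Subsampling

Let $V_1,\dots,V_k$ be independent random subsets of $[n]$, each retaining every vertex independently with probability $\tau=\lambda^{-1/2}$. Outside a negligible event, their union $V_*$ has at most $2k\tau n$ vertices, and we then call it *small*. In that case the sets and all edges meeting $V_*$ can be listed in $O(kn^{2-\varepsilon/2})$ bits.

For a family $\mathcal Y$ of tuples, let $\mathcal Y^I$ consist of the members with $y_j\in V_j$ for all $j\in I$. Then $\tau^{-|I|}|\mathcal Y^I|$ has mean $|\mathcal Y|$. If $\mathcal Y$ is a piece with core $I^c$, Lemma 4(a) bounds its variance by
$$|\mathcal Y|^2\sum_{\emptyset\ne T\subseteq I}(\tau\lambda)^{-|T|}=O(k\lambda^{-1/2})|\mathcal Y|^2.$$
By the triangle inequality, every disjoint union $\mathcal Y$ of pieces with core $I^c$ satisfies
$$\mathbb E\big|\tau^{-|I|}|\mathcal Y^I|-|\mathcal Y|\big|\le n^{-\varepsilon/5}|\mathcal Y|.\tag{8}$$

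Give a vertex $v$ in position $j$ weight $1$ if $v\in U$, and weight $\mathbf 1\{v\in V_j\}/\tau$ otherwise. Weight a tuple by the product over its positions. Let $\nu(F)$ be $n^{-k}$ times the total weight of the tuples inducing $F$.

The same variance bound applies to every piece of the main decomposition whose core values lie in $U$. The other pieces have total probability at most $k^{-C-2}$. Hence $\mathbb E\|\nu-\mu_k(G)\|_1\le2k^{-C-2}+n^{-\varepsilon/5}$, and some choice with $V_*$ small has error at most $k^{-C-1}$. Let the string list $U$, $L$, $\delta$, the sets $V_j$ and the edges meeting $V_*$. This proves part 1) of Proposition 1.

Part 2) does not involve the sets $V_j$, so we are free to choose them afresh below.

### E. Two bounds on the loss

Put $c(S)=|S|(k-\ell)-|S|^2/2$.

**Lemma 5.** *Outside a negligible event, both $\log\big(Z_{x_J}(\emptyset)/|\Pi|\big)$ and $\Lambda(S,J)$ are at most $c(S)+O(\varepsilon k^2)$.*

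*Proof.* For a fixed set $S$ with complement $J$, there are $n^{|S|}Z_{x_J}(\emptyset)$ tuples that induce $G[x_J]$ on $J$. They induce at most $2^{|S|k-|S|^2/2}$ graphs on $[k]$. By (P), with probability at least $1-2^{-k}$ we have $Z_x(\emptyset)\ge2^{-c(S)-2k}Z_{x_J}(\emptyset)$ for all $S$. For the core, Lemma 4(c) gives $|\Pi|\ge\lambda^{-|S|}2^{-2k}Z_x(\emptyset)$. This proves the first bound.

Consider the tuples $y\in\prod_{j\in J}V_j$ with $G[y]=G[x_J]$. By (8) and Markov's inequality, we can fix the $V_j$, with $V_*$ small, so that the following holds for all but a negligible set of $x$. A fraction at least $|\Pi|/(2nZ_{x_J}(\emptyset))$ of these tuples have the same adjacencies to $x_S$ as $x_J$ has.

Define $Q_x$ on all pairs as follows. Choose a uniform subset of $[k]$ as a guess for $S$, and draw the edges inside it and inside its complement from $L$. Then choose a uniform subsampled tuple $y$ inducing the drawn graph on the complement, and copy the cross edges from $G(x_i,y_j)$. If no such tuple exists, use zeros.

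This law is computable from $L$, the sets $V_j$ and the edges meeting $V_*$. In Lemma 2 the losses inside $S$ and inside $J$ cancel, leaving $\Lambda(S,J)\le\log(Z_{x_J}(\emptyset)/|\Pi|)+O(k)$. ∎

For $i\in J$, let $n_i$ count the tuples $y\in[n]^J$ with $G[y]=G[x_J]$ such that $y_j$ and $x_j$ have the same adjacencies to $x_S$ for all $j\in J$ with $j\le i$. Define $n_i^-$ in the same way with $j<i$, and set
$$a_i=\log(n_i^-/n_i)\ge0,\qquad w_i=\min\{k,\ |J|+\lceil a_i\rceil\}.$$
The sum of the $a_i$ telescopes to $\log(Z_{x_J}(\emptyset)/Z_x(S))$. Thus, outside a negligible event,
$$0\le\sum_{i\in J}a_i\le c(S)+O(\varepsilon k^2).\tag{9}$$

Let $z$ be $x$ with coordinate $i$ deleted, and call $(G(x_i,x_j))_{j\ne i}$ the *row* of $i$. Given $S$, $x_S$ and $G[z]$, the number $a_i$ is a function of this row. For each value of the row on $J$, the quantities $2^{-a_i}$ sum to at most one over its values on $S$. Consequently,
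$$\text{at most }2^w\text{ rows have }w_i=w.\tag{10}$$

The next lemma is the main step. A vertex of $U$ may be identified only in rare samples, but this forces its row to be predictable in typical samples.

**Lemma 6.** *For each $i$ and large $n$, the probability that $i\in J$, $x_i\in U$ and*
$$\Lambda(\{i\},J)>w_i-\ell+9\varepsilon k\tag{11}$$
*is at most $5\varepsilon$.*

*Proof.* Suppose otherwise. The set $\mathcal X_0$ of such $x$ with $z$ stable then has probability at least $\varepsilon$. We construct a law $Q_x$ that contradicts Lemma 2.

*Step 1: A nearby sample identifies $x_i$.* At least $\varepsilon n/2$ vertices $u$ satisfy $\mathbb P(\mathcal X_0\mid x_i=u)\ge\varepsilon/2$, and all of them lie in $U$. For a fraction at least $1/k$ of them, the definition of $U$ is met at the same position $i'$. Exchanging coordinates $i$ and $i'$ in the main decomposition gives another greedy decomposition of the level sets of $G[x]$. Its cores $S'(\cdot)$ satisfy $\mathbb P(i\in S'(x)\mid x_i=u)\ge k^{-C-3}$ for these $u$.

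Put each position other than $i$ into a set $W$ independently with probability $\rho=\varepsilon^7$. Obtain $x'$ by replacing $x_W$ with fresh uniform values $\xi$. We use the following consequence of reverse hypercontractivity [17, Corollary 1.9 and Theorem 1.14]. If $Y'$ is obtained from a point $Y$ of a finite product probability space by resampling each coordinate with probability $\rho$, then
$$\mathbb P(Y\in\mathcal P,\ Y'\in\mathcal Q)\ge\big(\mathbb P(\mathcal P)\,\mathbb P(\mathcal Q)\big)^{2/\rho}.$$
Applied conditionally on $x_i$, this gives $\mathbb P(x\in\mathcal X_0,\ i\in S'(x'))\ge k^{-B_0}$, with $B_0$ independent of $n$.

We discard the following events, each of probability at most a negative power of $n$:

- $|W|>2\rho k$;
- Lemma 4(c) fails for $x$ or for $x'$;
- Lemma 3(a) fails for $x$ or $x'$ with $I=W^c$, or for $x$ with $I=[k]\setminus\{i\}$.

Now fix $W$ and $\xi$ so that the remaining $x$ have probability at least $k^{-B_0}/2$. For these $x$, the scores $\sigma_x$, $\sigma_{x'}$ and $\sigma_z$ differ by $O(\rho k^2)$. Hence $S$ and $S':=S'(x')$ are $O(\rho k^2)$-optimal for both $x$ and $z$. By stability, so is $T=S\cup S'$. Also, $S$ and $S'$ are within $6\varepsilon^2k$ of $S_0(z)$.

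*Step 2: Fixing the context.* Pass to the most likely values of $S\triangle S_0(z)$, $S'\triangle S_0(z)$ and $w=w_i$. These fixed differences define $S$, $S'$ and $T$ as functions of $S_0(z)$ for every $z$.

The *cell* $\Gamma$ of $z$ is the set of $(k-1)$-tuples $y$ such that $G[y]=G[z]$, $S_0(y)=S_0(z)$, $y=z$ on $T\setminus\{i\}$, and $y$ has the same adjacencies to $\xi$ as $z$. Apply Lemma 4(c) with $\omega$ recording $S_0(z)$ and these adjacencies, so that $b\le k+2\rho k^2$. Each level set is specified by a cell, the vertex $u=x_i$ and its row.

After discarding probability $2^{-k}$, the new core $T^*\supseteq T$ is $O(\rho k^2)$-optimal, and so is within $6\varepsilon^2k$ of $S_0(z)$. Fix $T^*\triangle S_0(z)$ as well. Each of the three differences has at most $2^{h(6\varepsilon^2)k}$ possible values. For small $\varepsilon$, we therefore retain a set $\mathcal X_1$ of probability at least $n^{-\varepsilon/10}$. On $\mathcal X_1$, the sets $J$ and $J^*=[k]\setminus T^*\subseteq J\setminus\{i\}$ depend only on the cell, and $|J\setminus J^*|\le12\varepsilon^2k$.

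*Step 3: The row is likely within its cell.* In a given cell, at most $2^w$ rows occur in $\mathcal X_1$, by (10). The cell, the row and the $|W|$ adjacencies between $u$ and $\xi$ determine $G[x']$. The cell also determines $x'$ on $S'\setminus\{i\}$. Lemma 4(b) then leaves at most $\lambda k^2$ possibilities for $u$. So at most $2^{w+|W|}\lambda k^2$ level sets of the cell meet $\mathcal X_1$.

Let $\mathcal Y(x)$ be the union of the pieces with core $T^*$ in the level set of $x$, viewed as a subset of $\Gamma$. Among the $n|\Gamma|$ tuples $x$ over this cell, those in $\mathcal X_1$ with
$$|\mathcal Y(x)|<2^{\ell-w}n^{-4\varepsilon}|\Gamma|$$
form a fraction at most $2^{|W|}\lambda k^2n^{-4\varepsilon}\le n^{-\varepsilon}$. Discard them.

*Step 4: A short list predicts the row.* By (8) and Markov's inequality, we can fix the $V_j$, with $V_*$ small, so that at least half of the remaining $x$ satisfy
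$$|\mathcal Y(x)^{J^*}|\ge\tfrac12\tau^{|J^*|}|\mathcal Y(x)|,\qquad|\Gamma^{J^*}|\le n^\varepsilon\tau^{|J^*|}|\Gamma|.$$
For these $x$, a fraction at least $p=2^{\ell-w-1}n^{-5\varepsilon}$ of the tuples $y\in\Gamma^{J^*}$ have $G(u,y_j)=G(u,z_j)$ for all $j\in J^*$. In particular, $p\le1$.

For each cell containing such a $z$, draw a list of $M=\lceil k^2/p\rceil\le n^{\kappa-1+6\varepsilon}$ independent members of $\Gamma^{J^*}$. Since $n2^ke^{-k^2}<1$, some list contains a match for every pair of a vertex and an adjacency pattern having frequency at least $p$. Fix such lists.

Define $Q_x$ on the pairs containing $i$. On $J^*$, copy the adjacencies of $x_i$ to a uniformly chosen member of the list for the cell of $z$. Use fair coins on the rest of $J$, and use $L$ on $S$. For cells without a list, use $L$ throughout.

When the coordinates outside a pair $ij$ are fixed, $z$ takes only $n$ values. Their lists and position sets cost at most $n^{\kappa+7\varepsilon}$ bits. Together with the edges meeting $V_*$, this is below $n^{2-\varepsilon/3}$ for small $\varepsilon$, because $\kappa<2$. By Lemma 2, all but a negligible set of the remaining $x$ satisfy
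$$\Lambda(\{i\},J)\le\log M+12\varepsilon^2k+2\varepsilon k\le w-\ell+9\varepsilon k.$$
The remaining $x$ have probability at least $n^{-\varepsilon/10}/4$, and all satisfy (11). This is a contradiction. ∎

### F. Completion of the upper bound

Let $A=\{i\in J:x_i\in U\}$ and $A'=J\setminus A$. Put
$$\alpha=|A|/k,\qquad\beta=|S|/k,\qquad c=\beta(s-\beta/2),\qquad \eta=\Lambda(A,J)/k^2.$$
Let $f$ be the fraction of positions at which the event of Lemma 6 occurs, so that $\mathbb Ef\le5\varepsilon$. Below we work outside a negligible event, and $\lesssim$ hides an additive error $O(\varepsilon+f)$.

Since $\ell/k\to1-s$, (9) gives $\beta\le2s+O(\varepsilon)$. Sum the bound $\Lambda(\{i\},J)\le w_i-\ell+9\varepsilon k$ over $A$, using (5) at the exceptional positions. The two terms in the definition of $w_i$, together with (9), give
$$\eta\lesssim s\alpha,\qquad\eta\lesssim\alpha(s-\beta)+c.$$
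If $\beta\le s$, then $\alpha\le1-\beta$ bounds the last expression by $s-\beta+\beta^2/2\le s-\beta/2$. If $\beta>s$, it is at most $c\lesssim s-\beta/2$. In both cases,
$$\eta\lesssim s\alpha',\qquad\text{where }\alpha'=\min\{\alpha,\ (1-\beta/(2s))^+\}.$$

Give an ordered pair of distinct positions weight $1$ if both vertices lie in $U$, and weight $\varphi$ otherwise. With $\bar\varphi=\max\{1,2\varphi\}$, the weighted loss of the sample is at most
$$\Lambda(S,S)+2\Lambda(S,J)+\bar\varphi\,\Lambda(A,J)+\varphi\,\Lambda(A',A').$$
Divide by $k^2$. By (5), Lemma 5 and the identity $\beta^2+2c=2s\beta$, the result is
$$\lesssim\ 2s\beta+\bar\varphi s\alpha'+\varphi(1-\beta-\alpha')^2.$$
This function is convex in $(\alpha',\beta)$. That point lies within $O(\varepsilon)$ of the triangle with vertices $(0,0)$, $(1,0)$ and $(0,2s)$. The values at the vertices are
$$\varphi,\qquad\bar\varphi s\le\max\{s,\varphi\},\qquad4s^2+(1-2s)^2\varphi,$$
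and none exceeds $\Psi(\varphi)$.

Now take expectations. Each pair $(x_i,x_j)$ is uniform on $[n]^2$, and negligible events contribute $o(1)$ because $\Lambda(u,v)\le\ell$. This proves part 2) of Proposition 1, and with it the upper bound.

### G. The converse

The uniformly random graph needs rate $Nr(D)$ even without a perception constraint. For the other two terms of (4), monotonicity in $k$ lets us assume $1<\kappa\le2$. Probabilities are now over both the source and the sample.

Fix a small $\varepsilon>0$. Assign labels $\gamma(v)\in[k^3]$ to the vertices as evenly as possible. Call the first $\lceil\varepsilon k^3\rceil$ labels, and the vertices carrying them, *beacons*. Let $\Theta$ be a uniformly random symmetric binary matrix. In both sources below, $G(u,v)=\Theta(\gamma(u),\gamma(v))$ whenever $u\ne v$ and one of them is a beacon. All other edges are independent of $\Theta$.

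**Lemma 7.** *Let $k/2\le m\le k$ and let $x$ be uniform in $[n]^m$. With probability $1-o(1)$, the labels of $x$ are distinct and can be recovered from $G[x]$ and $\Theta$.*

*Proof.* With probability $1-o(1)$, the labels are distinct and at least $\varepsilon m/2$ are beacons. Decode to the unique injective labeling with this many beacons that agrees with $\Theta$ on every pair containing a beacon.

Suppose that a competitor differs from the truth in $d\ge1$ positions. At least $d(\varepsilon m/2-1)/2$ of its tested pairs involve a changed position, and at most $d/2$ of these keep their unordered pair of labels. Each of the others equates an entry of $\Theta$ with a different entry or with a bit independent of $\Theta$. Each entry occurs at most once on each side, so at least half of these equations are linearly independent.

The competitor thus passes with probability $2^{-\Omega(\varepsilon dk)}$. There are at most $k^{4d}$ such competitors, and the sum over $d$ tends to zero. ∎

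Each source also uses an independent table $\Xi$ of fair bits. Since $\hat G$ is generated from $G$ alone, $I(G;\hat G)\ge I(G;\hat G\mid\Theta,\Xi)$.

**The term $s$.** Fix $q<1/2$ with $h(q)<s$, and take $\varepsilon$ so small that
$$(1-2\varepsilon)\,\kappa\,(1-h(q+\varepsilon))>1.\tag{12}$$
Let $V'$ be the set of non-beacons. Divide it into groups by $\bar\gamma(v)=\gamma(v)\bmod\lceil k\log k\rceil$. For distinct $u,v\in V'$, set
$$G(u,v)=\Xi(u,\bar\gamma(v))\oplus\Xi(v,\bar\gamma(u))\oplus Y(u,v),$$
where the $Y(u,v)$ are independent Bernoulli($q$) bits, one for each unordered pair.

Fix a large integer $g$. In a $k$-sample, the expected number of groups with exactly $g$ members is of order $k/(\log k)^{g-1}$. By the second moment method, with probability $1-o(1)$ there are at least two such groups and at least $m=\lceil(1-2\varepsilon)k\rceil$ groups with exactly one member.

Given $F=G[x]$, a decoder recovers the labels. It selects $m$ positions $j$ that are alone in their groups, and two random groups with $g$ members. For each of these two groups it seeks $b\in\{0,1\}^m$ and vertices $u_i$, one for each member position $i$ and with the label of that position, such that every vector
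$$\big(F_{ij}\oplus\Xi(u_i,\bar\gamma(x_j))\oplus b_j\big)_j$$
has weight at most $(q+\varepsilon)m$. The true vertices pass with probability $1-o(1)$, with $b_j=\Xi(x_j,\bar\gamma(x_i))$.

Since the labels are distinct, a wrong $u_i$ lies outside the sample, and its table entries are independent of $F$. The probability that some candidate with $d$ wrong vertices passes is therefore at most
$$2^g\,n^d\,2^m\,2^{-dm(1-h(q+\varepsilon))}.$$
By (12), this is $o(1)$ whenever $d$ exceeds a constant $d_0$ independent of $g$.

The decoder picks a random member from each of the two groups, say $i$ and $i'$, and outputs $(u_i,u_{i'},F_{ii'})$. This equals $(x_i,x_{i'},G(x_i,x_{i'}))$ with probability at least $1-2d_0/g-o(1)$. The group sizes are equal up to a factor $1+o(1/k)$. By symmetry, $(x_i,x_{i'})$ is thus within $o(1)$ of uniform on $V'\times V'$ in total variation.

Now feed the decoder a sample from $\mu_k(\hat G)$, where $\mathbb E\,d_k(G,\hat G)\le P_n$. Its output law is a function of $(\hat G,\Theta,\Xi)$. In expected total variation, it is within $2d_0/g+o(1)$ of the law of $(u,v,G(u,v))$ for uniform $u,v\in V'$. Choosing the likelier bit for each pair recovers all but an expected fraction $4d_0/g+o(1)$ of the edge bits inside $V'$. Fano's inequality gives
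$$I(G;\hat G)\ge N\big((1-\varepsilon)^2h(q)-h(4d_0/g)-o(1)\big).$$
Let $g\to\infty$, then $\varepsilon\to0$, and then $h(q)\to s$.

**The third term.** Fix $0<\beta<2s$, and take $\varepsilon$ so small that $\beta'=1-\beta-\varepsilon>0$ and
$$(1-\varepsilon)\,\kappa\,(\beta'+\beta/2)>1.\tag{13}$$
This is possible because $\kappa(1-\beta/2)>1$. Split the non-beacon labels so that they define vertex sets $B$ and $B'$ of sizes $(\beta+o(1))n$ and $(\beta'+o(1))n$. The graphs $G_B$ and $G_{B'}$ inside these sets consist of independent fair bits. For $u\in B$ and $v\in B'$, set $G(u,v)=\Xi(u,\gamma(v))$.

Let $m=\lceil(1-\varepsilon)k\rceil$. Given an $m$-vertex sample, a decoder that knows $(G,\Theta,\Xi)$ first recovers the labels. It then finds the unique assignment of vertices with those labels to the $B$-positions that reproduces all edges from these positions to $B$- and $B'$-positions. It outputs these vertices, and a blank at every other position. If uniqueness fails, it declares an error. This rule commutes with permutations of the positions.

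An assignment with $d$ wrong vertices must match at least $d(\beta'+\beta/2-o(1))m$ independent fair bits. There are at most $(kn)^d$ such assignments. By (13), the decoder is correct with probability $1-o(1)$.

Let $G'$ be a conditionally independent copy of $G$ given $(\hat G,\Theta,\Xi)$. Then $G'$ has the source law, with the same $\Theta$ and $\Xi$, and $\mathbb E\,d_k(G,G')\le2P_n$. Let $\mathcal D$ be the decoder for $G'$. We use a consistency argument of the kind found in direct product testing [18]. The following tests on a $k$-vertex graph $F$ pass with probability $1-o(1)$ under $\mu_k(G')$, and hence also under $\mu_k(G)$.

1. On the windows $\{1,\dots,m\}$ and $\{1\}\cup\{k-m+2,\dots,k\}$, the decoder $\mathcal D$ declares no error and gives the same output at position $1$.
2. If its outputs at positions $1$ and $2$ of the first window are vertices $y_1,y_2$, then $F_{12}=G'(y_1,y_2)$.

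Keep $x_1$ fixed, and slide the other $m-1$ entries along an independent sequence of random vertices, $k-m$ places at a time. After $O(1/\varepsilon)$ steps they have all been replaced. By test 1, two samples of $G$ that are independent given $x_1$ produce the same output at position $1$ with probability $1-o(1)$.

Let $\zeta(v)$ be the most likely output when $x_1=v$. Then $\mathcal D(G[x])$ has outputs $\zeta(x_1)$ and $\zeta(x_2)$ at its first two positions with probability $1-o(1)$. The label decoder depends only on $\Theta$, so it remains correct on samples of $G$, and the outputs at $B$-positions are vertices. By test 2,
$$G(u,v)=G'(\zeta(u),\zeta(v))$$
for all but an expected $o(n^2)$ pairs in $B$. The map $\zeta$ has entropy $O(n\log n)$, so Fano's inequality gives
$$H(G_B\mid\hat G,\Theta,\Xi)=H(G_B\mid\hat G,G',\Theta,\Xi)=o(n^2).$$
Finally, $G_B$, $G_{B'}$ and $(\Theta,\Xi)$ are independent, and the expected distortion on $G_{B'}$ is at most $DN$. Therefore
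$$I(G;\hat G)\ge N\big(\beta^2+\beta'^2\,r(D/\beta'^2)-o(1)\big).$$
Letting $\varepsilon\to0$ and $\beta\to2s$ gives the third term of (4). This completes the proof of Theorem 2. ∎

## IV. Block Models and the Number of Motif Distributions

### A. Erdős–Rényi graphs and block models

Suppose that the edges are conditionally independent given a discrete variable $Y$, with probabilities $q_e(Y)$. Let $R(d,0,q)$ be the RDP function of a Bernoulli($q$) bit at perception level zero [1]. Define
$$R_Y(D)=\min\Big\{\mathbb E\sum_eR\big(d_e(Y),0,q_e(Y)\big):\ \mathbb E\sum_ed_e(Y)\le DN\Big\}.$$

**Corollary 1.** *For $k\ge2$ and $0<P\le1$,*
$$R_Y(D)\le R_k^+(D,P)\le R_Y(D)+H(Y)+5k^44^k/P^4.$$

*Proof.* By duality and Lemma 1(b), $R_Y(D)=\sup_t\{\mathbb E\,\Phi_t(P_{G|Y})-tDN\}$. Lemma 1(a) gives the lower bound. For the upper bound, append $Y$ to the summary of Theorem 1, and apply (3) and Lemma 1(a). ∎

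For inhomogeneous Erdős–Rényi graphs, and for block models with a bounded number of blocks, $H(Y)=O(n)$. For fixed $P$ and $k\le\log n-3\log\log n$, the allocation formula of [2], applied conditionally on the blocks, therefore gives $R_k^+$ up to $o(n^2)$.

### B. Counting motif distributions

Let $\mathcal N$ be the least size of a family of graphs on $[n]$ such that every graph on $[n]$ is within $P_n$ of a member in the distance $d_k$.

**Corollary 2.** *Under the assumptions of Theorem 2 on $k$ and $P_n$,*
$$\log\mathcal N=\big(\max\{s,4s^2\}+o(1)\big)\binom n2.$$

*Proof.* Mapping each graph to a nearby member gives $R_k(1,P_n)\le\log\mathcal N$ for every source, so Theorem 2 gives the lower bound. For $1<\kappa<2$, Proposition 1 with $\varphi=0$ encodes the summary of every graph in $(\Psi(0)+O(\varepsilon))N$ bits. Choose one graph for each summary. The case $\kappa\le1$ follows by monotonicity in $k$, and the case $\kappa\ge2$ is trivial. ∎

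The term $s=1-1/\kappa$ has the form of the capacity of the noiseless shuffling channel in DNA storage [19], where each fragment spends $\log n$ bits on identifying itself. For graphs, a set of vertices can also be identified jointly through the edges inside it, and this produces the competing term $4s^2$.

## V. Conclusion

We have determined the worst-case first-order rate for compressing a graph under Hamming distortion while preserving its $k$-vertex motif distribution up to a slowly vanishing error. The answer is explicit for every distortion level and every limit of $k/\log n$. For motifs slightly below $\log n$ vertices, the Bernoulli vector formula bounds the rate of every source up to $o(n^2)$. Between $\log n$ and $2\log n$, two sources with dependent edges can be harder than the uniformly random graph. Our codes use shared randomness and are not computationally efficient. Efficient codes, the trade-off at a fixed positive perception level, and sparse graphs remain to be studied.

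## References

[1] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[2] P. K. Vippathalla, M.-A. Badiu and J. P. Coon, "Rate-distortion-perception function of Bernoulli vector sources," arXiv:2501.12348, 2025.

[3] X. Niu, D. Gündüz, B. Bai and W. Han, "Conditional rate-distortion-perception trade-off," in *Proc. IEEE ISIT*, 2023.

[4] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[5] L. Theis and A. B. Wagner, "A coding theorem for the rate-distortion-perception function," in *Neural Compression Workshop at ICLR*, 2021.

[6] J. Chen and A. Khisti, "An overview of rate-distortion-perception theory," arXiv:2609.15580, 2026.

[7] M. W. Wafula, P. K. Vippathalla, J. Coon and M.-A. Badiu, "Rate-distortion function of the stochastic block model," in *Proc. Asilomar Conf. Signals Syst. Comput.*, 2023.

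[8] R. Bustin and O. Shayevitz, "On lossy compression of directed graphs," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[9] S. Stein Ioushua and O. Shayevitz, "On the number of graphs with a given histogram," arXiv:2202.01563, 2022.

[10] L. Lovász, *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[11] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," in *Proc. AISTATS*, 2019.

[12] J. Zou, J. Chen, A. Özgür and J. Wang, "A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception," arXiv:2610.25041, 2026.

[13] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, vol. 35, 1964; and "Diagonal equivalence to matrices with prescribed row and column sums," *Amer. Math. Monthly*, vol. 74, 1967.

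[14] L. Trevisan, M. Tulsiani and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *Proc. IEEE Conf. Comput. Complexity*, 2009.

[15] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *SIAM J. Comput.*, vol. 49, 2020.

[16] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," *Adv. Math.*, vol. 445, 2024.

[17] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013, arXiv:1108.1210.

[18] O. Goldreich and S. Safra, "A combinatorial consistency lemma with application to proving the PCP theorem," *SIAM J. Comput.*, vol. 29, 2000.

[19] I. Shomorony and R. Heckel, "DNA-based storage: Models and fundamental limits," *IEEE Trans. Inf. Theory*, vol. 67, 2021.
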